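# One Switch Suffices: A Short Proof of the Best-of-Three-Worlds Theorem for Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Luo, Wei, Zhang and Zhang (2021) proved that one linear bandit algorithm can be, with high probability, nearly instance-optimal in stochastic environments, robust to corruption at an additive cost, and nearly minimax-optimal in adversarial environments. We give a short, self-contained proof of this theorem through a simpler algorithm. It runs a corruption-robust stochastic strategy and keeps an upper confidence bound on its own regret. If that bound becomes too large, it switches permanently to an adversarial algorithm. The proof needs no restarts, no robust mean estimator, and nothing from the adversarial algorithm beyond a regret bound. It also gives slightly stronger guarantees.

## 1 Introduction

In a linear bandit problem, a learner repeatedly picks an action from a fixed finite set $\mathcal X\subset\mathbb R^d$ and observes a noisy linear loss. Her regret over $T$ rounds compares her with the best fixed action. When the loss vector is a fixed $\theta$, the best achievable regret grows like $c(\mathcal X,\theta)\log T$ for an instance-dependent constant $c(\mathcal X,\theta)$. When an adversary picks the loss vectors, it grows like $\sqrt T$. Between these lies the corrupted setting, in which a stochastic instance is perturbed by an unknown total amount $C$.

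The main result of Lee et al. (2021, Theorems 6 and 7) is that the learner need not know which setting she is in. Up to lower-order terms, a single algorithm has regret $O(c(\mathcal X,\theta)\log^2T)$ in the stochastic setting, $O(d\log^2T/\Delta_{\min}+C)$ in the corrupted setting, and $\widetilde O(\sqrt T)$ in the adversarial setting. All three bounds hold with high probability, and $\Delta_{\min}$ is the smallest gap.

Their algorithm restarts in epochs. Each epoch has an adversarial phase and a stochastic phase, and four test inequalities govern the transitions. The analysis combines Catoni's estimator with two other estimators, and shows that the empirical leader stays best in hindsight throughout each stochastic phase. It also needs the adversarial subroutine to supply accurate loss estimates.

We prove the same guarantees, from the same inputs, with an algorithm that needs none of this. Our contributions are as follows.

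- In Section 4, we analyze a simplified form of the corruption-robust algorithm of Lee et al. One rescaled optimal design bounds the cost of exploration. Plain averages replace Catoni's estimator, because the variance constraint already bounds the range of the estimates.

- In Section 5, we add one test and at most one switch, and obtain the full theorem (Corollary 7). The adversarial bound improves by a factor $\sqrt{\log T}$. The corrupted bound gains the leading constant $c(\mathcal X,\theta)$ and no longer depends on the adversarial subroutine.

The main idea is to test the regret itself, rather than whether the environment looks stochastic. The confidence intervals of the base algorithm are valid for arbitrary losses, so they give an observable upper bound on its regret. Switching when this bound crosses the worst-case budget makes the adversarial guarantee immediate. In the corrupted setting, the bound can cross the budget only if $C$ is at least a constant fraction of that budget. In that case the adversarial guarantee is already $O(C)$, so there is no reason to switch back.

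## 2 Related Work

**Linear Bandits.** Optimistic algorithms for the stochastic problem were analyzed by Dani et al. (2008) and Abbasi-Yadkori et al. (2011). For the adversarial problem, Bartlett et al. (2008) obtained high-probability bounds, and Bubeck et al. (2012) improved the exploration scheme. Zimmert and Lattimore (2022) obtained nearly minimax high-probability bounds. Appendix A gives a short analysis along these lines.

**Instance Optimality and Optimal Design.** Lattimore and Szepesvári (2017) identified $c(\mathcal X,\theta)$ as the optimal constant. Sampling from a variance-constrained version of their program is the idea of Lee et al. (2021). We keep it, along with their comparison to a near-optimal allocation. Optimal designs on actions rescaled by their estimated gaps appear in Foster et al. (2021) and Zhu et al. (2022). We use that device with a different scaling.

**Best-of-Both-Worlds.** A single switch to an adversarial algorithm goes back to Bubeck and Slivkins (2012) and Auer and Chiang (2016), who test multi-armed bandits for consistency with a stochastic model. Under full information, where regret is observable, Banerjee et al. (2024) switch when the regret of follow-the-leader reaches a worst-case bound. Our test is a bandit counterpart of theirs.

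Later algorithms for linear bandits use follow-the-regularized-leader or reductions to it (Dann et al., 2023; Ito and Takemura, 2023; Kong et al., 2023; Ito et al., 2024). Zhao and Tan (2026) obtain a bound in terms of $c(\mathcal X,\theta)$ in this way, constraining both the variance and the size of their estimates. These works bound expected regret, so they do not imply the high-probability theorem proved here.

**Stochastic Bandits with Corruption.** The model is due to Lykouris et al. (2018). Gupta et al. (2019) introduced the scheme of re-estimating gaps block by block, with a recursion that discounts old corruption. Lee et al. (2021) and Hu and Chen (2025) use it with fixed block lengths. Lemma 4 below is a version of this recursion.

## 3 Preliminaries

The model is that of Lee et al. (2021). The action set $\mathcal X$ is finite, spans $\mathbb R^d$, and lies in the unit ball. In round $t$, the environment picks $\ell_t\in\mathbb R^d$, possibly depending on the past, while the learner picks $x_t\in\mathcal X$. Write $\ell_{t,x}=\langle x,\ell_t\rangle$. The learner observes $y_t$, which is $\ell_{t,x_t}$ plus independent zero-mean noise. All $\ell_{t,x}$ and $y_t$ lie in $[-1,1]$. Define
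$$D_{t,x}=\sum_{s\le t}(\ell_{s,x_s}-\ell_{s,x}).$$
In the *adversarial setting*, $\mathrm{Reg}(T)=\max_xD_{T,x}$.

In the *corrupted setting*, $\ell_t=\theta+c_t$ with $|\langle x,\theta\rangle|\le1$ for all $x$, and $C=\sum_t\max_x|\langle x,c_t\rangle|$. The function $\langle x,\theta\rangle$ has a unique minimizer $x^*$. The gaps are $\Delta_x=\langle x-x^*,\theta\rangle\in[0,2]$, with $\Delta_{\min}=\min_{x\ne x^*}\Delta_x$, and $\mathrm{Reg}(T)=\sum_t\Delta_{x_t}$. The *stochastic setting* is the case $C=0$.

For nonnegative weights $N$ on $\mathcal X$, let $S(N)=\sum_xN_xxx^\top$. With $\|x\|_A^2=x^\top Ax$, the instance-optimal constant is
$$c(\mathcal X,\theta)=\inf\Big\{\sum_xN_x\Delta_x:\ S(N)\succ0,\ \ \|x\|^2_{S(N)^{-1}}\le\tfrac12\Delta_x^2\ \text{ for all }x\ne x^*\Big\}.\tag{1}$$
For the analysis only, fix a feasible $N^*$ with $\sum_xN^*_x\Delta_x\le2c(\mathcal X,\theta)$. Its existence is clear when $c(\mathcal X,\theta)>0$, and Appendix B covers the degenerate case. Put
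$$M=\sum_xN_x^*,\qquad \kappa=\log\big(2+M\Delta_{\min}^2/d\big).$$
Both depend only on $\mathcal X$ and $\theta$.

**Notations.** The learner is given $T\ge2$ and $\delta\in(0,0.1]$, and we assume $|\mathcal X|\ge2$. We set $\beta=\lceil\log(10T|\mathcal X|/\delta)\rceil$. Logarithms are natural, and $O(\cdot)$ hides only universal constants from here on. The expectation $\mathbb E_t$ conditions on the past and on $\ell_t$. We use three textbook facts, stated in Appendix B: the Kiefer–Wolfowitz theorem, Freedman's inequality, and the Azuma–Hoeffding inequality.

## 4 A Base Algorithm for the Corrupted Setting

The base algorithm works in consecutive blocks $\mathcal B_0,\mathcal B_1,\dots$. Block $m$ has accuracy parameter $\varepsilon_m$ and length $n_m$, where
$$\varepsilon_m=2^{-m},\qquad n_m=4^mn_0,\qquad n_0=2^{11}d\beta.\tag{2}$$

Given $\varepsilon>0$ and a vector $g$ with $\min_xg_x=0$, let $\mathrm{OP}(\varepsilon,g)$ be a distribution $p$ on $\mathcal X$ that minimizes $\sum_xp_xg_x$ subject to
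$$\|x\|^2_{S(p)^{-1}}\le\frac{2d\,(g_x+\varepsilon)^2}{\varepsilon^2}\qquad\text{for all }x\in\mathcal X.\tag{3}$$
These constraints can be written as $xx^\top\preceq2d(1+g_x/\varepsilon)^2S(p)$, which forces $S(p)\succ0$. The feasible set is therefore compact and convex. Lemma 2 shows that it is nonempty.

> **Algorithm 1.** Set $\widehat\Delta_{0,x}=0$ for all $x$. For $m=0,1,2,\dots$:
>
> 1. Compute $p_m=\mathrm{OP}(\varepsilon_m,\widehat\Delta_m)$.
> 2. In each round $t\in\mathcal B_m$, draw $x_t\sim p_m$ and set $\widehat\ell_{t,x}=x^\top S(p_m)^{-1}x_ty_t$ for all $x$.
> 3. Let $\bar\ell_{m,x}$ be the average of $\widehat\ell_{t,x}$ over $\mathcal B_m$, and set $\widehat\Delta_{m+1,x}=\min\{2,\ \bar\ell_{m,x}-\min_{x'}\bar\ell_{m,x'}\}$.

**Theorem 1.** *In the corrupted setting, with probability at least $1-\delta/2$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)=O\left(C+\min\left\{\sqrt{d\beta T},\ \ \frac{d\beta\log T}{\Delta_{\min}},\ \ c(\mathcal X,\theta)\,\beta\log T+\frac{d\beta\kappa}{\Delta_{\min}}\right\}\right).\tag{4}$$

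If $T<n_0$, the trivial bound $\mathrm{Reg}(T)\le2T$ proves this theorem and those of Section 5. We therefore assume $T\ge n_0$, and consider only blocks that start by round $T$. There are $O(\log T)$ of them, and for $t\in\mathcal B_m$,
$$n_m=n_0+3\sum_{k<m}n_k\le n_0+3t.\tag{5}$$

We first bound the cost of exploration.

**Lemma 2.** *The program is feasible, and $p=\mathrm{OP}(\varepsilon,g)$ has the following properties.*

*(a) $\sum_xp_xg_x\le\varepsilon$.*

*(b) If $\frac12\Delta_x\le g_x\le\frac32\Delta_x$ for all $x$, then $\sum_xp_x\Delta_x\le4\varepsilon^2/\Delta_{\min}$.*

*(c) If in addition $\varepsilon^2\le d/(2M)$, then $\sum_xp_x\Delta_x\le6\varepsilon^2c(\mathcal X,\theta)/d$.*

*Proof.* Put $u_x=g_x+\varepsilon$, and let $\pi$ be a Kiefer–Wolfowitz design for the vectors $x/u_x$. Give each $x$ mass $\pi_x\varepsilon^2/u_x^2\le\pi_x$, and put the remaining mass on an action with $g_x=0$. The resulting distribution $q$ has
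$$S(q)\succeq\varepsilon^2\sum_x\pi_x\,\frac{xx^\top}{u_x^2},\qquad\text{so}\qquad\|x\|^2_{S(q)^{-1}}\le\frac{du_x^2}{\varepsilon^2}.$$
Thus $q$ is feasible, and
$$\sum_xp_xg_x\le\sum_xq_xg_x\le\max_x\frac{\varepsilon^2g_x}{(g_x+\varepsilon)^2}.$$
The maximum is at most $\varepsilon$, which gives (a). Under the hypothesis of (b) it is at most $2\varepsilon^2/\Delta_{\min}$, and (b) follows from $\Delta_x\le2g_x$.

For (c), give each $x$ mass $\varepsilon^2N_x^*/d$. These masses sum to at most $\frac12$. Put the rest on $x^*$ and call the result $q'$. For $x\ne x^*$, the constraint in (1) gives
$$\|x\|^2_{S(q')^{-1}}\le\frac{d\Delta_x^2}{2\varepsilon^2}\le\frac{2dg_x^2}{\varepsilon^2}.$$
Also $\|x^*\|^2_{S(q')^{-1}}\le2$, because $S(q')\succeq\frac12x^*x^{*\top}$. So $q'$ is feasible, and
$$\sum_xp_x\Delta_x\le2\sum_xp_xg_x\le2\sum_xq'_xg_x\le3\sum_xq'_x\Delta_x\le\frac{6\varepsilon^2c(\mathcal X,\theta)}d.\qquad\blacksquare$$

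The next lemma contains all the probability in this section. Define the confidence radius $w_{m,x}$ and, in the corrupted setting, the mean regret $r_m$ of a full block:
$$w_{m,x}=\frac{n_m}{16}\big(\widehat\Delta_{m,x}+\varepsilon_m\big),\qquad r_m=n_m\sum_xp_{m,x}\Delta_x.$$

**Lemma 3.** *In every setting, there is an event $\mathcal E$ of probability at least $1-\delta/2$ on which, for all $m$, all $t\in\mathcal B_m$ with $t\le T$, and all $x$,*
$$\Big|\sum_{s\in\mathcal B_m,\,s\le t}(\widehat\ell_{s,x}-\ell_{s,x})\Big|\le w_{m,x},\tag{6}$$
$$\Big|\sum_{s\le t}(y_s-\ell_{s,x_s})\Big|\le\sqrt{2\beta t}.\tag{7}$$
*In the corrupted setting, we also have on $\mathcal E$*
$$\sum_{s\le t}\Delta_{x_s}\le2\sum_{k\le m}r_k+2\beta.\tag{8}$$

*Proof.* Condition on the history before block $m$. Write $S=S(p_m)$ and $u_x=\widehat\Delta_{m,x}+\varepsilon_m$, so that $u_x\le3$. For $s\in\mathcal B_m$ we have $\mathbb E_s[x_sx_s^\top]=S$, and hence $\mathbb E_s\widehat\ell_{s,x}=\ell_{s,x}$. By (3) and Cauchy–Schwarz,
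$$\mathbb E_s\widehat\ell_{s,x}^{\,2}\le\|x\|^2_{S^{-1}}\le\frac{2du_x^2}{\varepsilon_m^2},\qquad|\widehat\ell_{s,x}|\le\|x\|_{S^{-1}}\|x_s\|_{S^{-1}}\le\frac{2du_xu_{x_s}}{\varepsilon_m^2}\le\frac{6du_x}{\varepsilon_m^2}.$$
So Freedman's inequality applies to $\pm\widehat\ell_{s,x}$ with $\lambda=\varepsilon_m^2/(64du_x)$. By (2), it bounds the deviation in (6) by
$$\lambda n_m\frac{2du_x^2}{\varepsilon_m^2}+\frac\beta\lambda=\frac{n_mu_x}{32}+\frac{n_mu_x}{32}=w_{m,x}.$$

Inequality (7) is Azuma–Hoeffding for $\pm y_s$, conditioning also on $x_s$. Inequality (8) is Freedman's inequality for $\Delta_{x_s}$ with $\lambda=\frac12$, using $\Delta_x^2\le2\Delta_x$. The total failure probability is at most $(2|\mathcal X|+3)Te^{-\beta}\le\delta/2$. $\blacksquare$

We now compare the estimated gaps with the true ones. Let $C^{(m)}$ be the corruption in block $m$, and define
$$\rho_0=3,\qquad\rho_{m+1}=\frac{\rho_m}8+\varepsilon_{m+1}+\frac{2C^{(m)}}{n_m},\qquad P_m=\sum_{k\le m}n_k\rho_k.$$

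**Lemma 4.** *In the corrupted setting, on $\mathcal E$, for all $m$ and $x$,*
$$|\widehat\Delta_{m,x}-\Delta_x|+\varepsilon_m\le\tfrac14\Delta_x+\rho_m,\tag{9}$$
$$3n_0\le P_m\le6\sqrt{n_0n_m}+16C.\tag{10}$$

*Proof.* For $m=0$, (9) holds because $\Delta_x\le2$. If it holds for $m$, then $\widehat\Delta_{m,x}+\varepsilon_m\le\frac54\Delta_x+\rho_m$, so (6) gives
$$|\bar\ell_{m,x}-\langle x,\theta\rangle|\le\tfrac14\Delta_x+h,\qquad\text{where }h=\frac{\rho_m}{16}+\frac{C^{(m)}}{n_m}.$$
In particular, every $\bar\ell_{m,x}$ is at least $\langle x^*,\theta\rangle-h$, and $\bar\ell_{m,x^*}$ is at most $\langle x^*,\theta\rangle+h$. Hence $\min_x\bar\ell_{m,x}$ is within $h$ of $\langle x^*,\theta\rangle$. Truncation at $2$ cannot increase the distance to $\Delta_x$, so $|\widehat\Delta_{m+1,x}-\Delta_x|\le\frac14\Delta_x+2h$. This is (9) for $m+1$.

For (10), the lower bound is the term $k=0$. Summing $n_{k+1}\rho_{k+1}=\frac12n_k\rho_k+2^{k+1}n_0+8C^{(k)}$ over $k<m$ gives
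$$P_m\le\tfrac12P_m+(2^{m+1}+1)n_0+8C.$$
The upper bound follows because $2^mn_0=\sqrt{n_0n_m}$. $\blacksquare$

*Proof of Theorem 1.* We argue on $\mathcal E$. By (9), $\frac34\Delta_x\le\widehat\Delta_{m,x}-\varepsilon_m+\rho_m$. Average this over $p_m$ using Lemma 2(a), and then apply (8) with $2\beta\le P_m/3$. For $t\in\mathcal B_m$ we obtain
$$r_m\le\tfrac43n_m\rho_m,\qquad\sum_{s\le t}\Delta_{x_s}\le3P_m.\tag{11}$$
With (5) and (10), this gives the first bound in (4).

Let $j$ be the last block with $\rho_j>\Delta_{\min}/4$, which exists since $\rho_0=3$. Then $n_j\le4P_j/\Delta_{\min}$, so (10) gives
$$P_j\le12\sqrt{\frac{n_0P_j}{\Delta_{\min}}}+16C\le\frac{P_j}2+\frac{72n_0}{\Delta_{\min}}+16C.$$
Therefore $\sum_{m\le j}r_m\le\frac43P_j=O(d\beta/\Delta_{\min}+C)$.

For $m>j$ we have $\varepsilon_m\le\rho_m\le\Delta_{\min}/4$. By (9), $\frac12\Delta_x\le\widehat\Delta_{m,x}\le\frac32\Delta_x$ for every $x\ne x^*$. Some estimated gap is zero, so $\widehat\Delta_{m,x^*}=0$. Since $n_m\varepsilon_m^2=n_0$, Lemma 2(b) gives $r_m=O(d\beta/\Delta_{\min})$. Lemma 2(c) gives $r_m=O(c(\mathcal X,\theta)\beta)$, except for the $O(\kappa)$ blocks with $d/(2M)<\varepsilon_m^2\le\Delta_{\min}^2/16$. Summing over the $O(\log T)$ blocks and applying (8) gives the other two bounds. $\blacksquare$

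## 5 Best of Three Worlds

Like Lee et al., we use an adversarial algorithm $\mathcal A$ as a black box. We ask only for a regret bound.

**Assumption 1.** *There is a known $R\ge0$ such that, for every $n\le T$ and every adversarial environment, $\mathcal A$ has regret at most $R$ over $n$ rounds with probability at least $1-\delta/2$.*

It suffices to check this for one horizon $T'\ge T$, because appending rounds with zero loss does not change the regret. Appendix A gives an algorithm with $R=17\sqrt{d\beta T}$. Algorithm 2, defined in Section 5.1, has the following guarantees.

**Theorem 5.** *In the stochastic and corrupted settings, Algorithm 2 satisfies (4) with probability at least $1-\delta$.*

**Theorem 6.** *In the adversarial setting, Algorithm 2 satisfies $\mathrm{Reg}(T)\le2R+O(\sqrt{d\beta T})$ with probability at least $1-\delta$.*

These imply the theorem of Lee et al. Their hypothesis on $\mathcal A$ is the one below, strengthened by a term that controls its loss estimates.

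**Corollary 7** (the guarantees of Lee et al., 2021, Theorems 6 and 7). *Let $C_1\ge2^{15}d\log(T|\mathcal X|/\delta)$. Suppose that for each $t\ge L_0$, the regret of $\mathcal A$ over $t$ rounds is at most $\sqrt{C_1t}$ with probability at least $1-\delta/T$. Then, with probability at least $1-\delta$, the regret of Algorithm 2 is*

- *in the stochastic setting,*
$$O\Big(c(\mathcal X,\theta)\log T\log\frac{T|\mathcal X|}\delta+\frac{C_1\sqrt{\log T}}{\Delta_{\min}}+M^*\log^{3/2}\frac1\delta+\sqrt{C_1L_0}\Big),$$
*where $M^*$ depends only on $\mathcal X$ and $\theta$;*
- *in the corrupted setting,*
$$O\Big(\frac{d\log(T|\mathcal X|/\delta)\log T}{\Delta_{\min}}+C\Big),\quad\text{and hence}\quad O\Big(\frac{C_1\log T}{\Delta_{\min}}+C+\sqrt{C_1L_0}\Big);$$
- *in the adversarial setting, $O\big(\sqrt{C_1T\log T}+\sqrt{C_1L_0}\big)$.*

*Proof.* Assumption 1 holds with $R=\sqrt{C_1\max\{T,\lceil L_0\rceil\}}$, and $d\beta=O(C_1)$. The last two claims follow at once.

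For the first claim, only the term $d\beta\kappa/\Delta_{\min}$ of (4) needs attention. If $\kappa\le\sqrt{\log T}$, it is $O(C_1\sqrt{\log T}/\Delta_{\min})$. Otherwise $\log T<\kappa^2$, and it is $O(M^*\log\frac1\delta)$ with $M^*=d\kappa(\kappa^2+\log|\mathcal X|)/\Delta_{\min}$. $\blacksquare$

This $M^*$ is $O\big(\sqrt{d(M+d/\Delta_{\min}^2)}\,\log|\mathcal X|\big)$, so it is of no larger order than the constant in their proof.

### 5.1 The algorithm

While running Algorithm 1, the learner can compute, after each round $t\in\mathcal B_m$,
$$U_{t,x}=\sum_{s\le t}(y_s-\widehat\ell_{s,x})+W_{m,x},\qquad\text{where }W_{m,x}=\sum_{k\le m}w_{k,x}.$$
This is her estimated regret against $x$, plus the confidence radii used so far.

> **Algorithm 2.** Run Algorithm 1. After the first round $t$ in which
> $$\max_xU_{t,x}>R+50\sqrt{n_0T},$$
> switch to a fresh copy of $\mathcal A$ for all remaining rounds.

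Let $\sigma$ be the last round played by Algorithm 1. It is a stopping time, so Lemma 3 remains valid for $t\le\sigma$: in its proof, set all summands after $\sigma$ to zero. On $\mathcal E$, summing (6) over blocks and adding (7) gives, for all $t\le\sigma$ with $t\in\mathcal B_m$,
$$D_{t,x}-\sqrt{2\beta t}\ \le\ U_{t,x}\ \le\ D_{t,x}+2W_{m,x}+\sqrt{2\beta t}.\tag{12}$$

Conditionally on the first $\sigma$ rounds, $\mathcal A$ has regret at most $R$ on the remaining rounds with probability at least $1-\delta/2$. From now on we assume this event and $\mathcal E$. Together they have probability at least $1-\delta$.

### 5.2 Analysis for the Adversarial Setting (Theorem 6)

The test did not fire before round $\sigma$. By the left inequality of (12), $D_{\sigma-1,x}\le R+50\sqrt{n_0T}+\sqrt{2\beta T}$ for every $x$. Round $\sigma$ adds at most $2$, and the later rounds add at most $R$. Hence
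$$\max_xD_{T,x}\le2R+51\sqrt{n_0T},\tag{13}$$
which proves Theorem 6. $\blacksquare$

The argument assumed nothing about the losses, so (13) also holds in the corrupted setting.

### 5.3 Analysis for the Corrupted Setting (Theorem 5)

The radius $W_{m,x}$ of a suboptimal action can grow linearly in $t$. However, the learner's regret against that action contains the term $-t\Delta_x$, which cancels this growth.

**Lemma 8.** *In the corrupted setting, for all $t\le\sigma$ and all $x$,*
$$U_{t,x}\le49\sqrt{n_0\max\{t,n_0\}}+66C.$$

*Proof.* Let $t\in\mathcal B_m$. By the definition of $C$ and (11),
$$D_{t,x}\le\sum_{s\le t}\Delta_{x_s}-t\Delta_x+2C\le3P_m-t\Delta_x+2C.$$
By (5), $\sum_{k\le m}n_k\le n_0+4t$. Using (9), and then $\Delta_x\le2$ and $n_0\le P_m/3$, we get
$$2W_{m,x}\le\frac18\sum_{k\le m}n_k\Big(\frac54\Delta_x+\rho_k\Big)\le\frac5{32}(n_0+4t)\Delta_x+\frac{P_m}8\le t\Delta_x+P_m.$$
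The right inequality of (12) now gives $U_{t,x}\le4P_m+2C+\sqrt{2\beta t}$. By (5) and (10), $P_m\le12\sqrt{n_0\max\{t,n_0\}}+16C$. The claim follows since $2\beta\le n_0$. $\blacksquare$

*Proof of Theorem 5.* If the test never fires, Algorithm 2 coincides with Algorithm 1, for which we proved (4) on $\mathcal E$. If it fires, Lemma 8 gives $66C>R+\sqrt{n_0T}$. Then, by (13),
$$\mathrm{Reg}(T)\le D_{T,x^*}+2C\le51\big(R+\sqrt{n_0T}\big)+2C=O(C).\qquad\blacksquare$$

## 6 Conclusion

The best-of-three-worlds theorem follows from one property of the base algorithm. It has an observable upper bound on its own regret that is valid in every environment and is $O(\sqrt{d\beta T}+C)$ under corruption. Given such a bound, one switch to any high-probability adversarial algorithm is enough. It would be interesting to find bounds of this kind for linear contextual bandits and Markov decision processes.

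## Appendix A. An Adversarial Algorithm Satisfying Assumption 1

The black box is a hypothesis of the theorem, so the proof above does not depend on this appendix. For completeness we give one example: exponential weights with the optimistic bias of Bartlett et al. (2008) and optimal-design exploration.

**Lemma 9.** *Some algorithm satisfies Assumption 1 with $R=17\sqrt{d\beta T}$.*

*Proof.* We may assume $T\ge16d\beta$, since otherwise $2T\le R$. Put $\eta=\sqrt{\beta/(dT)}$ and $\gamma=2\eta d\le\frac12$. Let $\pi$ be a Kiefer–Wolfowitz design for $\mathcal X$. In round $t$, draw $x_t$ from $p_t=(1-\gamma)q_t+\gamma\pi$, where
$$q_{t,x}=\frac1{\Phi_t}\exp\Big(-\eta\sum_{s<t}\widetilde\ell_{s,x}\Big)$$
and $\Phi_t$ normalizes $q_t$. Then set
$$\widehat\ell_{t,x}=x^\top S(p_t)^{-1}x_ty_t,\qquad v_{t,x}=\|x\|^2_{S(p_t)^{-1}},\qquad\widetilde\ell_{t,x}=\widehat\ell_{t,x}-\eta v_{t,x}.$$

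Both $v_{t,x}$ and $|\widehat\ell_{t,x}|$ are at most $d/\gamma=1/(2\eta)$. Also $\mathbb E_t\widehat\ell_{t,x}^{\,2}\le v_{t,x}$ and $\sum_xq_{t,x}v_{t,x}\le2\sum_xp_{t,x}v_{t,x}=2d$. Two uses of $e^z\le1+z+z^2$ for $|z|\le1$ give
$$\mathbb E_te^{-\eta\widetilde\ell_{t,x}}\le e^{-\eta\ell_{t,x}+2\eta^2v_{t,x}}\le1-\eta\ell_{t,x}+2\eta^2v_{t,x}+4\eta^2.$$
Let $a_t=\sum_xq_{t,x}\ell_{t,x}$. Averaging over $q_t$ gives $\mathbb E_t[\Phi_{t+1}/\Phi_t]\le\exp(-\eta a_t+8\eta^2d)$. By Markov's inequality, with probability at least $1-e^{-\beta}$,
$$\log\Phi_{T+1}\le\log|\mathcal X|-\eta\sum_ta_t+8\eta^2dT+\beta.$$
For each $x$, Freedman's inequality with $\lambda=\eta$ gives, with the same probability,
$$\log\Phi_{T+1}\ge-\eta\sum_t\widetilde\ell_{t,x}\ge-\eta\sum_t\ell_{t,x}-\beta.$$
Hence $\sum_t(a_t-\ell_{t,x})\le3\beta/\eta+8\eta dT=11\sqrt{d\beta T}$. Finally, Azuma–Hoeffding gives $\sum_t(\ell_{t,x_t}-a_t)\le2\gamma T+\sqrt{2\beta T}\le6\sqrt{d\beta T}$. The total failure probability is at most $(|\mathcal X|+2)e^{-\beta}\le\delta/2$. $\blacksquare$

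## Appendix B. Auxiliary Lemmas

**Lemma 10** (Kiefer and Wolfowitz, 1960). *If $v_1,\dots,v_k$ span $\mathbb R^d$, there is a distribution $\pi$ such that $G=\sum_i\pi_iv_iv_i^\top$ is invertible and $\|v_i\|^2_{G^{-1}}\le d$ for all $i$.*

*Proof.* Choose $\pi$ to maximize $\log\det G$. The derivative toward the point mass at $i$ equals $\|v_i\|^2_{G^{-1}}-d$, and it cannot be positive. $\blacksquare$

**Lemma 11.** *Let $Z_1,\dots,Z_n$ be adapted to a filtration, and let $\mathbb E_s$ denote conditional expectation just before step $s$. Each of the following bounds holds with probability at least $1-e^{-\beta}$.*

- *(Freedman) If $\lambda>0$ is fixed and $\lambda|Z_s|\le1$ for all $s$, then $\sum_s(Z_s-\mathbb E_sZ_s)\le\lambda\sum_s\mathbb E_sZ_s^2+\beta/\lambda$.*
- *(Azuma–Hoeffding) If $|Z_s|\le1$ for all $s$, then $\sum_s(Z_s-\mathbb E_sZ_s)\le\sqrt{2\beta n}$.*

*Proof.* In the first case, $e^z\le1+z+z^2$ gives $\mathbb E_se^{\lambda Z_s}\le\exp(\lambda\mathbb E_sZ_s+\lambda^2\mathbb E_sZ_s^2)$. In the second, Hoeffding's lemma gives $\mathbb E_se^{\lambda Z_s}\le\exp(\lambda\mathbb E_sZ_s+\lambda^2/2)$, and we take $\lambda=\sqrt{2\beta/n}$. In both cases, apply Markov's inequality to the resulting exponential supermartingale. $\blacksquare$

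**Existence of $N^*$ when $c(\mathcal X,\theta)=0$.** Suppose some action $x$ is not a multiple of $x^*$. Take a unit vector $v\perp x^*$ with $\langle v,x\rangle\ne0$. Every $N$ feasible in (1) satisfies
$$\langle v,x\rangle^2\le\|x\|^2_{S(N)^{-1}}\|v\|^2_{S(N)}\le2\sum_{x'\ne x^*}N_{x'},$$
so $c(\mathcal X,\theta)>0$. Thus $c(\mathcal X,\theta)=0$ only if all actions are multiples of $x^*$. In that case a large enough weight on $x^*$ alone is feasible and has cost zero.
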